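# A short proof of the optimality of equispaced designs for some bivariate cokriging models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article considers collocated bivariate cokriging on an interval, where the primary variable has an exponential covariance and the cross-covariance is proportional to it. Dasgupta, Mukhopadhyay and Keith showed that the equispaced design minimizes both the maximum and the integrated prediction variance. Their result covers simple and ordinary cokriging, with known covariance parameters or with a prior on them. A short, self-contained proof of all these cases is given. It rests on one observation: the derivative of the prediction variance with respect to the distance from one neighbouring site is positive, and grows with the distance from the other. No matrix is inverted and neither design criterion is evaluated. The proof also gives uniqueness and allows arbitrary priors.

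**Keywords:** Cokriging, Equispaced designs, Exponential covariance, G-optimality, I-optimality

## 1 Introduction

Cokriging predicts a *primary variable* at an unsampled location from observations of that variable and of a correlated *secondary variable*. Along a river, for instance, pH and phosphate may be recorded at the same stations, and one asks where the stations should stand if pH is to be predicted well everywhere. A design is called G-optimal if it minimizes the largest prediction variance over the region, and I-optimal if it minimizes the integrated prediction variance.

Dasgupta et al. (2020, Theorems 5.1–5.8) solved this problem for an Ornstein–Uhlenbeck primary variable and two families of bivariate covariances. The equispaced design is G- and I-optimal, for known or unknown constant means, both locally and in the pseudo-Bayesian sense. Their proof inverts the covariance matrix, locates the maxima of the two parts of the prediction variance, evaluates the criteria in closed form, and uses Schur-convexity. For the integrated criterion with unknown means, the last step is referred to Theorem 4.2 of Baldi Antognini and Zagoraiou (2010), to whom they attribute the univariate result.

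Several other authors have studied related problems. Kiseľák and Stehlík (2008) considered equispaced designs for estimating the parameters of the process. The information on its mean is a sum of hyperbolic tangents, which also occurs as the magnitude of a finite subset of the line (Leinster and Willerton, 2013). Emmerich et al. (2026) maximize this sum by Jensen's inequality, as we do below. Dasgupta et al. (2021) extended G-optimality to two-dimensional grids. More recently, Dette and Solinus (2026, Theorem 3.5) found the I-optimal design for a known mean and free end points, by evaluating the criterion and examining its gradient and Hessian.

In this article we show that the criteria need not be computed. The contributions are (i) a monotonicity property of the prediction variance, Lemma 4.2, which can be read off from a first derivative, and (ii) a deduction of G- and I-optimality from it, for simple and ordinary cokriging at once. The property is a form of supermodularity. For a known mean, it is a continuous analogue of the diminishing-returns property of Gaussian free fields, which Mahalanabis and Štefankovič (2012) and Ma et al. (2012) used to analyse greedy site selection. The two preparatory results, Lemmas 3.1 and 4.1, are known. We prove them by standard orthogonality arguments, so that the proof depends on none of the papers above.

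Section 2 describes the models, and Section 3 reduces cokriging to kriging. The design results are proved in Section 4. Section 5 contains some concluding remarks.

## 2 Cokriging models and covariance functions

Let $Z_1$ (primary) and $Z_2$ (secondary) be square-integrable random functions on $\mathcal D=[0,L]$, with constant means $\mu_1$ and $\mu_2$. We assume that, for some $\theta,\sigma_{11}>0$ and $c\in\mathbb R$,

$$
\operatorname{Cov}(Z_1(x),Z_1(x'))=\sigma_{11}e^{-\theta|x-x'|},\qquad
\operatorname{Cov}(Z_2(x),Z_1(x'))=c\,\operatorname{Cov}(Z_1(x),Z_1(x')). \tag{1}
$$

This includes both families treated by Dasgupta et al. (2020). In their notation, $c=\rho$ for the generalized Markov-type covariance and $c=\sigma_{12}/\sigma_{11}$ for the proportional covariance. Normality is not assumed.

Both variables are observed at $n\ge2$ sites

$$0=x_1<x_2<\dots<x_n=L,$$

where, as in that paper, $n$ and the end points are fixed. A design is identified with its vector of gaps $\xi=(d_1,\dots,d_{n-1})$, where $d_i=x_{i+1}-x_i$. The equispaced design $\xi^*$ has all gaps equal to $\delta=L/(n-1)$.

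In *simple cokriging* the means are known, and we take them to be zero. In *ordinary cokriging* they are unknown, and a predictor must be unbiased for every $(\mu_1,\mu_2)$. In either model, $MSPE(x_0)$ denotes the least mean squared error of an unbiased affine predictor of $Z_1(x_0)$ based on the $2n$ observations.

## 3 Reduction of cokriging to kriging

The following is Lemma 4.1 of Dasgupta et al. (2020). The phenomenon is called autokrigeability in geostatistics, where the residual used in the proof is a familiar device (Rivoirard, 2001; Wackernagel, 2003).

**Lemma 3.1.** *In both models, $MSPE(x_0)$ is unchanged if the observations of $Z_2$ are discarded.*

*Proof.* By (1), the process $R=Z_2-cZ_1$ is uncorrelated with the process $Z_1$. Every affine predictor can be written as

$$\lambda_0+\sum_j\lambda_jZ_1(x_j)+\sum_j\gamma_jR(x_j).$$

In the simple model, it is unbiased exactly when $\lambda_0=0$. In the ordinary model, the means $\mu_1$ and $\mu_2-c\mu_1$ vary freely, so it is unbiased exactly when $\lambda_0=0$, $\sum_j\lambda_j=1$ and $\sum_j\gamma_j=0$. In both cases, deleting the last sum preserves unbiasedness and lowers the mean squared error by the variance of that sum. ∎

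## 4 Optimal designs

The two design criteria are

$$SMSPE(\xi)=\sup_{x_0\in\mathcal D}MSPE(x_0),\qquad IMSPE(\xi)=\int_{\mathcal D}MSPE(x_0)\,dx_0 .$$

Replacing $x$ by $\theta x$ and $Z_1$ by $Z_1/\sqrt{\sigma_{11}}$ preserves equal spacing, and multiplies each criterion by a positive constant that does not depend on the design. In the lemmas and the proof of Theorem 4.1 we therefore take $\theta=\sigma_{11}=1$, with $L$ arbitrary.

### 4.1 Results on the prediction variance

For $d=a+b>0$, define the smooth functions of $(a,b)$

$$
\alpha=\frac{\sinh b}{\sinh d},\qquad
\beta=\frac{\sinh a}{\sinh d},\qquad
v=\frac{2\sinh a\,\sinh b}{\sinh d},\qquad
w=1-\alpha-\beta .
$$

Interchanging $a$ and $b$ interchanges $\alpha$ and $\beta$. The functions $v$ and $w$ are symmetric, and they vanish when $a=0$ or $b=0$.

The next statement is Lemma 5.1 of Dasgupta et al. (2020), written with hyperbolic functions. The variables $U_j$ in its proof are the usual autoregressive innovations, which also underlie the matrix factorization used there.

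**Lemma 4.1.** *Let $x_0\in[x_i,x_{i+1}]$, $a=x_0-x_i$ and $b=x_{i+1}-x_0$. Then $MSPE(x_0)=v$ in the simple model. In the ordinary model,*

$$MSPE(x_0)=v+\frac{w^2}{\Omega(\xi)},\qquad\text{where}\quad \Omega(\xi)=1+\sum_{j=1}^{n-1}\tanh\frac{d_j}{2}.$$

*Proof.* By Lemma 3.1, only the observations $Y_j=Z_1(x_j)$ are needed. Put $\varepsilon=Z_1(x_0)-\alpha Y_i-\beta Y_{i+1}$. The addition formula for $\sinh$ gives $\alpha e^{\pm a}+\beta e^{\mp b}=1$. Hence

$$\operatorname{Cov}(\varepsilon,Y_j)=e^{-|x_0-x_j|}\,\bigl(1-\alpha e^{\pm a}-\beta e^{\mp b}\bigr)=0,$$

with the upper signs for $j\le i$ and the lower signs for $j>i$. It follows that

$$\operatorname{Var}\varepsilon=\operatorname{Cov}(\varepsilon,Z_1(x_0))=1-\alpha e^{-a}-\beta e^{-b}=\alpha(e^a-e^{-a})=v.$$

Write an unbiased predictor as $\alpha Y_i+\beta Y_{i+1}+T$, where $T$ is a linear combination of the $Y_j$. Its error is $\varepsilon-T$, so its mean squared error is $v+\operatorname{Var}T$. In the simple model, $T=0$ is optimal.

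In the ordinary model, the constraint is that the coefficients of $T$ sum to $w$. Set

$$U_0=Y_1,\qquad U_j=\frac{Y_{j+1}-e^{-d_j}Y_j}{1-e^{-d_j}}\quad(1\le j\le n-1).$$

For $j\geq1$, the variable $U_j$ is uncorrelated with $Y_1,\dots,Y_j$, so the $U_j$ are mutually uncorrelated. Their variances are $1/p_j$, where

$$p_0=1,\qquad p_j=\frac{(1-e^{-d_j})^2}{1-e^{-2d_j}}=\tanh\frac{d_j}{2}.$$

The $U_j$ have the same linear span as the $Y_j$, and each has coefficient sum one. Thus the admissible $T$ are the sums $\sum_jt_jU_j$ with $\sum_jt_j=w$. By the Cauchy–Schwarz inequality,

$$\operatorname{Var}T=\sum_j\frac{t_j^2}{p_j}\ \ge\ \frac{w^2}{\sum_jp_j}=\frac{w^2}{\Omega(\xi)},$$

with equality for $t_j=wp_j/\Omega(\xi)$. ∎

All the design results follow from the next lemma.

**Lemma 4.2.** *Fix $\kappa\ge0$, and let $f=v+\kappa w^2$ and $h=\partial f/\partial a$. For $a,b>0$, the function $h(a,b)$ is positive and nondecreasing in $b$.*

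*Proof.* We have

$$\frac{\partial\alpha}{\partial a}=-\frac{\alpha\cosh d}{\sinh d},\qquad \frac{\partial\beta}{\partial a}=\frac{\alpha}{\sinh d}.$$

Since $v=2\beta\sinh b$ and $w=1-\alpha-\beta$, this gives $\partial v/\partial a=2\alpha^2$ and $\partial w/\partial a=\alpha\tanh(d/2)$. Therefore

$$h=2\alpha^2+2\kappa\,w\,\alpha\tanh\frac{a+b}{2}. \tag{2}$$

The same derivatives show that $\beta$ and $w$ increase from zero as $a$ increases from zero. By symmetry, $\alpha$ and $w$ are positive and increasing in $b$. So is $\tanh((a+b)/2)$, and the claim follows from (2). ∎

### 4.2 Optimal designs for simple and ordinary cokriging models with known parameters

**Theorem 4.1.** *Consider the simple or the ordinary cokriging model of Section 2, with any $\theta,\sigma_{11}>0$. For every design $\xi\ne\xi^*$,*

$$SMSPE(\xi)>SMSPE(\xi^*)\qquad\text{and}\qquad IMSPE(\xi)>IMSPE(\xi^*).$$

*Hence the equispaced design is the unique G-optimal design and the unique I-optimal design.*

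*Proof.* Take $f$ and $h$ from Lemma 4.2, with $\kappa=0$ in the simple model and $\kappa=1/\Omega(\xi^*)$ in the ordinary model. Since $\tanh$ is concave on $[0,\infty)$, we have $\Omega(\xi)\le\Omega(\xi^*)$. By Lemma 4.1, every design therefore satisfies

$$MSPE(x_i+a)\ \ge\ f(a,d_i-a)\qquad(0\le a\le d_i), \tag{3}$$

and equality holds throughout for $\xi^*$.

*The maximum.* The continuous function $a\mapsto f(a,\delta-a)$ is positive on $(0,\delta)$ and zero at both ends, so it attains its maximum at some $a_0\in(0,\delta)$. A design $\xi\neq\xi^*$ has a gap $d_i>\delta$. By Lemma 4.2 and symmetry, $f(a_0,\cdot)$ is strictly increasing. Thus (3) gives

$$SMSPE(\xi)\ \ge\ f(a_0,d_i-a_0)\ >\ f(a_0,\delta-a_0)=SMSPE(\xi^*).$$

*The integral.* For $d>0$, put

$$F(d)=\int_0^d f(d-b,b)\,\mathrm db.$$

The integrand is smooth in $(d,b)$ for $d>0$, and $f(0,d)=0$. Leibniz's rule and the substitution $a=d-b$ give

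$$F'(d)=\int_0^d h(d-b,b)\,\mathrm db=\int_0^d h(a,d-a)\,\mathrm da .$$

By Lemma 4.2, the last integrand is positive on $(0,d)$ and, for fixed $a$, nondecreasing in $d$. The range of integration also grows with $d$. So $F'$ is strictly increasing, and $F$ is strictly convex. By (3) and Jensen's inequality,

$$IMSPE(\xi)\ \ge\ \sum_{i=1}^{n-1}F(d_i)\ >\ (n-1)F(\delta)=IMSPE(\xi^*).\qquad∎$$

The proof has two further consequences, neither of which is needed for the main results.

**Remark 4.1.** The equispaced design minimizes $\int_{\mathcal D}\psi(MSPE(x_0))\,dx_0$ for every nondecreasing, convex, continuously differentiable $\psi$ on $[0,\infty)$. In particular, it minimizes every $L^p$ norm of the prediction variance, $p\ge1$. To see this, note that the class of such $\psi$ is preserved by our rescaling, and that we may assume $\psi(0)=0$. The derivative $\partial\psi(f)/\partial a=\psi'(f)\,h$ is nonnegative and nondecreasing in $b$. The argument for the integral then applies to $\psi(f)$, with weak inequalities.

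**Remark 4.2.** Both criteria are Schur-convex in the gaps. Suppose that $\xi$ majorizes $\xi'$, or equivalently that $\sum_i\phi(d_i)\ge\sum_i\phi(d_i')$ for every convex $\phi$ on $(0,\infty)$ (see Marshall and Olkin, 1979). Then $\Omega(\xi)\le\Omega(\xi')$, $\max_id_i\ge\max_id_i'$ and $\sum_iF(d_i)\ge\sum_iF(d_i')$. The comparisons above, with $\kappa=1/\Omega(\xi')$ in the ordinary model, show that neither criterion is smaller at $\xi$ than at $\xi'$.

### 4.3 Optimal designs for simple and ordinary cokriging models with unknown parameters

Given a prior distribution for $(\theta,\sigma_{11})$, the pseudo-Bayesian risks are

$$\mathcal R_G(\xi)=E\,[SMSPE(\xi;\theta,\sigma_{11})],\qquad \mathcal R_I(\xi)=E\,[IMSPE(\xi;\theta,\sigma_{11})].$$

By Lemma 4.1 and rescaling, both criteria are nonnegative continuous functions of the parameters. The risks are therefore well defined in $[0,\infty]$.

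**Theorem 4.2.** *In the simple and the ordinary cokriging model, and for every prior on $(0,\infty)^2$, the equispaced design minimizes $\mathcal R_G$ and $\mathcal R_I$. If $E[\sigma_{11}]<\infty$, it is the only minimizer of each.*

*Proof.* The inequalities of Theorem 4.1 hold for every $(\theta,\sigma_{11})$, and $\xi^*$ does not depend on these parameters. Taking expectations proves optimality. The unbiased predictor $Z_1(x_1)$ shows that $MSPE\le2\sigma_{11}$. So if $E[\sigma_{11}]<\infty$, the risks are finite and the inequalities remain strict. ∎

Dasgupta et al. (2020) mention this reasoning in their conclusion as an intuitive explanation. Their Theorems 5.3, 5.4, 5.7 and 5.8 are the case of Theorem 4.2 in which the parameters are independent and have densities, with $\theta$ bounded away from zero and infinity. Their Theorems 5.1, 5.2, 5.5 and 5.6 are contained in Theorem 4.1.

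## 5 Concluding remarks

Once the concavity of $\tanh$ has dealt with the estimation of the mean, the optimality of equal spacing comes from formula (2). The positivity of $h$ gives G-optimality. Together with its monotonicity, it makes the total error over a gap convex in the length of the gap, and this gives I-optimality. The Bayesian statements follow by averaging.

The argument uses the exponential covariance and the constant mean through Lemma 4.1, by which the prediction variance depends only on the two neighbouring distances and the single number $\Omega(\xi)$. Smoother covariances and general trends need not have this structure, and we make no claim about them.
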